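# Sharp Efficiency Can Fail on Most of the Efficient Set of a Strictly Convex Vector Problem in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

For every $n\ge2$ and $\varepsilon>0$, a solid ordering cone in $\mathbb R^{n+6}$ and a $C^\infty$ strictly cone-convex objective on $[0,1]^n$ are constructed for which the efficient solutions that are not locally sharp have volume greater than $1-\varepsilon$. Hence the strong Fermat rule of Li, Wang, Xu, and Wang does not extend from sharp efficient solutions to almost all efficient solutions, even in finite dimensions. Conversely, for a differentiable strictly cone-convex $f:\mathbb R^n\to\mathbb R^m$, a solid ordering cone, and a closed convex feasible set, almost every efficient solution is sharp if $m\le n+1$, if the cone is semialgebraic, if $f$ is strongly cone-convex, or if $n=2$ and $f$ is real analytic. For strictly monotone vector variational inequalities on closed convex sets in finite dimensions, the same conclusion holds for every solid ordering cone.

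## 1. Introduction

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$, and let $S\subset X$ be nonempty, closed, and convex. Let $C\subset Y$ be an *ordering cone*, which here always means a closed convex pointed cone with nonempty interior. For $F:X\times X\to Y$, the vector equilibrium problem (VEP) asks for a point $\hat x\in S$ with
$$F(\hat x,x)\notin -C\setminus\{0\}\qquad\forall x\in S.\tag{1}$$
Such a point is called an *efficient solution*. Li, Wang, Xu, and Wang [1], extending a notion of Jiménez [2], strengthened (1) as follows.

**Definition 1.** A point $\hat x\in S$ is a *local sharp efficient solution* if, for some $\eta>0$ and some neighborhood $U$ of $\hat x$,
$$d(F(\hat x,x),-C)\ge\eta\|x-\hat x\|\qquad\forall x\in S\cap U.\tag{2}$$
It is a *sharp efficient solution* if one can take $U=X$.

The choice $F(\hat x,x)=f(x)-f(\hat x)$ gives the vector optimization problem (VOP). The choice $F(\hat x,x)=T(\hat x)(x-\hat x)$, with $T(\hat x)$ linear, gives the vector variational inequality (VVI).

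Put $F_{\hat x}=F(\hat x,\cdot)$. If $F_{\hat x}$ is $C$-convex, vanishes at $\hat x$, and is strictly differentiable there, then by [1, Corollary 12] local sharpness and sharpness are both equivalent to the *strong Fermat rule*
$$(\nabla F_{\hat x}(\hat x))^*(C^+)+N(S,\hat x)=X.\tag{3}$$
Here $C^+$ is the dual cone and $N(S,\hat x)$ is the normal cone.

*Remark 2.* Efficiency alone does not imply (3). For $f(x)=(x^2,(x-1)^2)$, $S=\mathbb R$, and $C=\mathbb R^2_+$, the efficient set is $[0,1]$, and (3) fails at $0$ and $1$. It holds at all other efficient solutions, however. This suggests asking whether, under strict convexity, efficiency can be added to the equivalent conditions of [1] up to a Lebesgue null subset of $X$.

Earlier work describes the efficient set for finitely many componentwise ordered objectives. Ward [3] showed that, for convex objectives, solutions on its boundary are efficient for subproblems with at most $n$ objectives. Lovison and Pecci [4] and Hamada and Ichiki [5] described its stratified or simplicial structure under regularity assumptions. Klemenc and Scagliotti [6] obtained statements valid for almost every scalarizing weight.

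For general cones, the question turns out to concern endpoints of rays. Nikodym [7] constructed a planar set of positive area all of whose points are accessible along lines; see also Falconer [8]. Larman showed that the endpoints of disjoint segments in $\mathbb R^3$ can have positive volume [9], whereas the relative boundaries of the faces of a convex body have zero surface measure [10]. We know of no earlier strictly convex problem with a finite-dimensional outcome space whose nonsharp efficient solutions have positive measure.

In this paper, we first construct such a problem, with a $C^\infty$ objective and $m=n+6$ (Theorem 7). The starting point is a zigzag construction in the tradition of [7, 8], arranged to carry a linear order. Rapidly increasing weights are then used to produce convex functions, a device familiar from the interpolation of convex level sets (compare [11]). The main step is to fit all the required functions into a space of dimension eight. We then give conditions under which (3) does hold at almost every efficient solution of (VEP), by moving endpoints along their rays, as in [12]. Finally, we apply these conditions to (VOP) and (VVI). In particular, the least outcome dimension of a counterexample lies between $n+2$ and $n+6$.

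## 2. Notations and Preliminaries

We write $|A|$ for Lebesgue measure and $e_1,e_2,\dots$ for the standard basis. The symbols $\ge$ and $>$ between symmetric matrices refer to the semidefinite order.

A map $f:X\to Y$ is *$C$-convex* (*strictly $C$-convex*) if $\langle\gamma,f\rangle$ is convex (strictly convex) for every $\gamma\in C^+\setminus\{0\}$. It is *strongly $C$-convex* if $f-\|\cdot\|^2e$ is $C$-convex for some $e\in\operatorname{int}C$. A matrix-valued map $T$ is *strictly $C$-monotone* on $S$ if
$$(T(y)-T(x))(y-x)\in\operatorname{int}C\qquad\forall x,y\in S,\ x\ne y.\tag{4}$$
It is *strongly $C$-monotone* if this vector always lies in $\|y-x\|^2e+C$ for a fixed $e\in\operatorname{int}C$. Since $C^+$ spans $Y$, a differentiable strictly (strongly) $C$-convex map has a continuous, strictly (strongly) $C$-monotone derivative.

The first proposition is the finite-dimensional, interior-point form of the criterion in [1].

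**Proposition 3.** *Let $x\in\operatorname{int}S$ and $F(x,x)=0$, and let $F_x$ have Fréchet derivative $A$ at $x$. The following are equivalent: (i) $x$ is a local sharp efficient solution; (ii) no $u\neq0$ satisfies $Au\in C$; (iii) $A^*(C^+)=X$.*

*Proof.* We have $d(F_x(x+h),-C)=d(Ah,-C)+o(\|h\|)$. Homogeneity and compactness of the unit sphere give (i)⇔(ii). The convex cone $A^*(C^+)$ differs from $X$ exactly when it lies in a half-space $\{\langle\cdot,u\rangle\ge0\}$ with $u\ne0$, and this inclusion means $Au\in C^{++}=C$. □

The next three results are needed only in Sections 4 and 5.

**Proposition 4** (see [13] and [14, 3.1.8]). *A monotone map from an open convex subset of $\mathbb R^n$ to $\mathbb R^n$ is differentiable almost everywhere. If a map between Euclidean spaces is differentiable almost everywhere on an open set, then almost all of that set is covered by countably many compact sets on each of which the map is Lipschitz.*

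**Proposition 5** (see [15, Chapters 6 and 7]). *A semialgebraic set-valued map has a semialgebraic selection on its domain. The domain is a finite union of $C^1$ manifolds on each of which the selection is $C^1$. Hence it is a countable union of compact sets on each of which the selection is Lipschitz.*

**Proposition 6** (see [10]; also [12]). *For a convex body in $\mathbb R^{n+1}$, the union of the relative boundaries of its proper exposed faces of positive dimension has $n$-dimensional Hausdorff measure zero.*

## 3. Failure of the Strong Fermat Rule

**Theorem 7.** *Let $n\ge2$ and $0<\varepsilon<1$. There exist an ordering cone $C\subset\mathbb R^{n+6}$, a strictly $C$-convex $C^\infty$ map $f:\mathbb R^n\to\mathbb R^{n+6}$, and a compact set $K\subset(0,1)^n$ with $|K|>1-\varepsilon$ such that, whenever $S\supset[0,1]^n$ and $\hat x\in K$,*

*(i) $\hat x$ is an efficient solution for (VOP);*

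*(ii) $(\nabla f(\hat x))^*(C^+)\neq\mathbb R^n$, so $\hat x$ is not a local sharp efficient solution.*

*Remark 8.* For $n=2$, we seek directions $u(x)$ and strictly convex functions $g_y$ such that
$$\nabla g_y(y)=0,\qquad\langle\nabla g_y(x),u(x)\rangle\ge0\qquad\forall x,y\in K,\tag{5}$$
and such that all the $g_y$ are linear combinations of eight functions. Lemma 9 supplies the directions. Lemmas 10 and 11 solve (5) at any prescribed finite resolution using three functions. An induction then reuses the same eight coordinates at successively finer resolutions.

Points of the plane are written $z=(p,s)=(p_z,s_z)$.

**Lemma 9.** *For every $\varepsilon>0$ there exist a compact set $E\subset(0,1)^2$ with $|E|>1-\varepsilon$, a continuous function $a:E\to\mathbb R$, and a linear order $\prec$ on $E$ with the following properties.*

*(i) The affine functions $\lambda_x(z)=p_z-p_x-a(x)(s_z-s_x)$ satisfy*
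$$\lambda_x(y)>0>\lambda_y(x)\qquad\text{whenever }x\prec y.\tag{6}$$

*(ii) There is a sequence of successively finer finite partitions of $E$ into compact order intervals, called blocks, whose diameters tend uniformly to zero.*

*Proof.* By a trapezoid we mean a set
$$D=\{(\ell(s)+tw(s),s):0\le t\le1,\ s\in I\},$$
where $I$ is a nondegenerate compact interval, $\ell$ and $w$ are affine, and $w>0$ on $I$. Its height is $|I|$ and its width is $\max_Iw$. To a point of $D$ we assign the slope $\ell'+tw'$ of the line $p=\ell(s)+tw(s)$ through it. A *chain* is a finite sequence of disjoint trapezoids such that, with these slopes, the inequalities in (6) hold whenever $x$ lies in an earlier trapezoid than $y$.

We first refine a single trapezoid $D$. After an increasing affine change of $s$, assume $I=[0,1]$. Fix $0<\theta<1/4$ and write $w=w_1+w_2$, where
$$w_1(s)=c_1(s-\theta),\qquad w_2(s)=c_2(1-\theta-s).$$
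Then $c_1,c_2>0$ and $c_1+c_2=2|D|/(1-2\theta)\le4|D|$.

Given an integer $N\ge1$, define a continuous path of affine functions $\ell_r$, $0\le r\le2N$, by $\ell_0=\ell$ and
$$\partial_r\ell_r=w_1/N\ \text{ on }(2j,2j+1),\qquad\partial_r\ell_r=w_2/N\ \text{ on }(2j+1,2j+2).$$
Thus $\ell_{2N}=\ell+w$. Call $(r,s)\in[0,2N]\times[0,1]$ *good* if $\ell_{r'}(s)-\ell_r(s)$ has the sign of $r'-r$ for every $r'$. The map $(r,s)\mapsto(\ell_r(s),s)$ sends good pairs injectively into $D$.

Every pair with $\theta<s<1-\theta$ is good. For $1-\theta\le s\le1$, the function $r\mapsto\ell_r(s)$ alternately rises by $w_1(s)/N$ and falls by $|w_2(s)|/N$, and
$$|w_2(s)|/w_1(s)\le\kappa:=|w_2(1)|/w_1(1)<1.$$
So $(2j+t,s)$ is good when $\kappa<t<1-\kappa$. At height $s$, the images of these pairs have total length at least
$$(1-2\kappa)w_1(s)\ge w(s)-2c_2\theta.$$
Symmetrically, for $0\le s\le\theta$, fixed middle portions of the intervals $(2j+1,2j+2)$ give good pairs whose images have length at least $w(s)-2c_1\theta$.

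We have thus found finitely many disjoint open intervals $J\subset[0,2N]$ and rectangles $J\times I_J$ of good pairs, where each $I_J$ is $(\theta,1)$, $(0,1-\theta)$, or $(\theta,1-\theta)$. Their images have total area at least
$$|D|-2\theta^2(c_1+c_2)\ge(1-8\theta^2)|D|.$$
By the definition of good pairs, the images of slightly smaller compact rectangles form a chain in $D$. Its area is at least $(1-9\theta^2)|D|$, and its heights are at most $1-\theta$ times that of $D$. Its widths are $O(1/N)$. Each $\ell_r$ is within $O(1/N)$ of some $\ell+tw$, and $\min_Iw>0$, so the slope at each retained point changes by $O(1/N)$, uniformly.

Now start from a closed square in $(0,1)^2$ of area greater than $1-\varepsilon/2$. Obtain generation $k$ by refining every trapezoid of generation $k-1$ with $\theta_k=c/k$, where $0<c<1/4$ and $9\sum\theta_k^2<\varepsilon/2$.

By compactness, the inequalities defining a chain survive a sufficiently small uniform change of slopes. Take $N$ so large at each step that the widths tend to zero, the slope changes are summable, and all changes after any given generation together stay within its tolerance. Then each generation, ordered lexicographically, is a chain. The slopes stay bounded and $\prod(1-\theta_k)=0$, so the diameters tend to zero.

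Let $E$ be the set of points retained in all generations, $a$ the limit of the slopes, and $\prec$ the lexicographic order. The blocks are the intersections of $E$ with the trapezoids. □

Fix $E$ as in Lemma 9. For $x\in E$ and smooth $g$, put
$$u(x)=(a(x),1),\qquad\partial_ug(x)=\langle\nabla g(x),u(x)\rangle.$$
Let $\Pi=\operatorname{span}\{1,p,s,\|z\|^2\}$. Denote by $\operatorname{reg}g$ the open set of points near which $g$ agrees with a member of $\Pi$.

A *cell* is an intersection of finitely many closed discs that has nonempty interior. Every neighborhood of a compact convex set contains a cell whose interior contains that set. A function $g\in C^\infty(\mathbb R^2)$ is *adapted* to a cell $P$ if it is constant on $P$ and $\nabla^2g>0$ outside $P$. Such a function is convex, and all its derivatives vanish on $P$.

For $\kappa>0$, fix a convex $\phi_\kappa\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$, has positive derivative on $(0,\infty)$, and is affine on $[\kappa,\infty)$. If $P=\bigcap_l\{q_l\le0\}$ with $q_l(z)=\|z-z_l\|^2-r_l^2$, then
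$$\psi_P=\sum_l\phi_\kappa\circ q_l\tag{7}$$
is adapted to $P$.

For sets, $A\prec A'$ means that every point of $A$ precedes every point of $A'$.

**Lemma 10.** *Let $A,A'\subset E$ be compact, with $A\ne\emptyset$ and either $A\prec A'$ or $A'\prec A$. Let $U\supset\operatorname{conv}A$ be open, and let $\varepsilon>0$. Then there exist a cell $P\subset U$ with $A\subset\operatorname{int}P$ and a function $\rho$ adapted to $P$ such that $\partial_u\rho>0$ on $A'$ and $|E\setminus\operatorname{reg}\rho|<\varepsilon$.*

*Proof.* The reflection $p\mapsto1-p$ interchanges the two cases, so assume $A\prec A'$. Fix $y\in A'$. By (6), for small $\theta>0$ the affine function
$$\nu(z)=\lambda_y(z)+\theta(s_z-s_y)$$
is negative on $A$. For $x\in E$ we have $\partial_u\nu(x)=a(x)-a(y)+\theta$, and therefore
$$(s_x-s_y)\,\partial_u\nu(x)=\nu(x)+\lambda_x(y).\tag{8}$$
Suppose $x\prec y$ and $\nu(x)\ge0$. Since $\lambda_y(x)<0$, we must have $s_x>s_y$. Since $\lambda_x(y)>0$, identity (8) then gives $\partial_u\nu(x)>0$.

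As $\partial_u\nu(y)=\theta$, there is a block $J\ni y$ on which $\partial_u\nu>0$. By the preceding paragraph, $\nu$ is negative on the compact set
$$A\cup\{x\in E:x\prec J,\ \partial_u\nu(x)\le0\}.$$
Add a small positive constant to $\nu$ to obtain an affine function $\mu_y$ that is still negative there. Choose a block $J_y\subset J$ containing $y$ on which $\mu_y>0$. For every $\kappa>0$, the function $\partial_u(\phi_\kappa\circ\mu_y)$ is positive on $J_y$ and nonnegative at all points preceding $J_y$.

Any two blocks are nested or disjoint. Hence $A'$ is covered by finitely many of these blocks, $J_1\prec\dots\prec J_N$, with associated functions $\mu_1,\dots,\mu_N$. Choose a cell $P\subset U\cap\bigcap_j\{\mu_j<0\}$ with $A\subset\operatorname{int}P$, and let the $q_l$ be as in (7). Choose $\kappa$ so small that the strips $\{0\le\mu_j\le\kappa\}$ and annuli $\{0\le q_l\le\kappa\}$ together meet $E$ in measure less than $\varepsilon$. Put
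$$\rho=\psi_P+\sum_{j=1}^NM^j\,\phi_\kappa\circ\mu_j.$$
This function is adapted to $P$, and it agrees locally with members of $\Pi$ outside the strips and annuli. On $J_i$, the terms with $j>i$ contribute nonnegatively to $\partial_u\rho$. The $i$th term contributes at least a positive constant times $M^i$, and the rest contribute $O(M^{i-1})$. Thus $\partial_u\rho>0$ on $A'$ for large $M$. □

**Lemma 11.** *Let $A\subset E$ be nonempty and compact, let $\mathcal U$ be a cover of $A$ by open subsets of the plane, and let $\varepsilon>0$. There exist disjoint cells $Q_1,\dots,Q_N$, each contained in a member of $\mathcal U$, whose interiors cover $A$, together with $R,L,Z\in C^\infty(\mathbb R^2)$ and $M>1$, such that*

*(i) $h_i=M^{-i}R+M^iL+Z$ is adapted to $Q_i$, and $\partial_uh_i>0$ on $A\setminus Q_i$;*

*(ii) $|E\setminus(\operatorname{reg}R\cap\operatorname{reg}L)|<\varepsilon$.*

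*Proof.* Fix $x\in A$, and let $J$ be a block containing $x$. Consider
$$\operatorname{conv}\{y\in A:y\prec x\text{ or }y\in J\},\qquad\operatorname{conv}\{y\in A:x\prec y\text{ or }y\in J\}.$$
As $J$ decreases to $\{x\}$, these compact sets decrease to $\operatorname{conv}\{y\in A:y\preceq x\}$ and $\operatorname{conv}\{y\in A:x\preceq y\}$. By (6), the two limits meet only at $x$. So, for small $J$, the intersection of the two hulls lies in a member of $\mathcal U$.

Taking a finite disjoint cover by such blocks, we partition $A$ into nonempty compact sets $A_1\prec\dots\prec A_N$. With
$$H_i^-=\operatorname{conv}\bigcup_{j\le i}A_j,\qquad H_i^+=\operatorname{conv}\bigcup_{j\ge i}A_j,$$
each $H_i^-\cap H_i^+$ lies in a member of $\mathcal U$. Moreover, $H_i^-\cap H_{i+1}^+=\emptyset$. Indeed, $A_{i+1}$ has a least element $y$ by Lemma 9(ii), and $\lambda_y$ is negative on $H_i^-$ and nonnegative on $H_{i+1}^+$.

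Apply Lemma 10 with sufficiently small neighborhoods of these hulls and tolerance $\varepsilon/(2N)$. We obtain cells $P_i^\pm$ whose interiors contain $H_i^\pm$, such that $P_i^-\cap P_i^+$ lies in a member of $\mathcal U$ and $P_i^-\cap P_{i+1}^+=\emptyset$. We also obtain $\rho_i$ adapted to $P_i^-$ and $\sigma_i$ adapted to $P_i^+$, with
$$\partial_u\rho_i>0\text{ on }\bigcup_{j>i}A_j,\qquad\partial_u\sigma_i>0\text{ on }\bigcup_{j<i}A_j.$$
These derivatives vanish on the rest of $A$. Set
$$Q_i=\bigcap_{j\ge i}P_j^-\cap\bigcap_{j\le i}P_j^+,\qquad R=\sum_jM^j\rho_j,\qquad L=\sum_jM^{-j}\sigma_j.$$
The $Q_i$ are disjoint cells, each lies in a member of $\mathcal U$, and $A_i\subset\operatorname{int}Q_i$. Assertion (ii) holds for every $M$.

Write $M^{-i}R+M^iL=G_i+r_i$, where
$$G_i=\sum_{j\ge i}M^{j-i}\rho_j+\sum_{j\le i}M^{i-j}\sigma_j,\qquad r_i=\sum_{j<i}M^{j-i}\rho_j+\sum_{j>i}M^{i-j}\sigma_j.$$
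The function $G_i$ is adapted to $Q_i$, and $\partial_uG_i>0$ on the compact set $A\setminus Q_i$. Both $\nabla^2G_i$ and $\partial_uG_i|_A$ are nondecreasing in $M\ge1$. The function $r_i$ is convex and tends to zero in $C^2$ on compact sets as $M\to\infty$.

Choose smooth cutoffs $\chi_i$, independent of $M$, with disjoint compact supports and with $\chi_i=1$ on an open set $U_i\supset Q_i$. Put
$$Z=-\sum_j\chi_jr_j.$$
On $U_i$ we have $h_i=G_i$. Outside all the supports we have $h_i=G_i+r_i$, so $\nabla^2h_i>0$ there. On the compact set $\bigcup_j\operatorname{supp}\chi_j\setminus U_i$, the Hessian of $G_i$ has a positive lower bound independent of $M$. The same is true of $\partial_uG_i$ on $A\setminus Q_i$. Since $h_i-G_i\to0$ in $C^2$ on compact sets, (i) holds for large $M$. □

*Proof of Theorem 7.* Let $n=2$ until the last step, and take $E$ from Lemma 9 with $|E|>1-\varepsilon/2$.

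*Step 1: the induction hypothesis.* We construct compact sets $E=E_0\supset E_1\supset\cdots$, finite families $\mathcal P_k$ of disjoint cells, smooth maps
$$f^k=(p,s,\|z\|^2,f_4^k,\dots,f_8^k),$$
and vectors $\gamma_P\in\mathbb R^8$, $P\in\mathcal P_k$, with last coordinate $1$. Components 4 and 5 are *active* when $k$ is even, and components 6 and 7 are active when $k$ is odd. The other pair is *passive*. We require that

(a) the interiors of the cells of $\mathcal P_k$ cover $E_k$;

(b) $g_P=\langle\gamma_P,f^k\rangle$ is adapted to $P$, and $\partial_ug_P>0$ on $E_k\setminus P$;

(c) on each $P\in\mathcal P_k$, each active component agrees with a member of $\Pi$;

(d) $E_k\subset\operatorname{reg}f_j^k$ for both passive components $j$.

Let $\mathcal P_0$ consist of one disc $P_0$ whose interior contains $[0,1]^2$. Take $f_4^0=\dots=f_7^0=0$, $f_8^0=\psi_{P_0}$, and $\gamma_{P_0}=e_8$. Fix a closed disc $B$ with $P_0\subset\operatorname{int}B$ such that $f_8^0$ agrees with a member of $\Pi$ outside $\operatorname{int}B$. All later changes will be supported in $\operatorname{int}B$. The components of every $f^k$ then have constant Hessians outside $\operatorname{int}B$, so Hessian inequalities between their linear combinations need only be checked on $B$.

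*Step 2: the next stage.* Suppose stage $k$ is given, and discard the cells that miss $E_k$. For $P\in\mathcal P_k$, use (a) and (d) to cover $E_k\cap P$ by open discs in $\operatorname{int}P$, of diameter less than $2^{-k}$, on which both passive components agree with members of $\Pi$.

Apply Lemma 11 to this cover. It gives cells $Q\subset\operatorname{int}P$, called the *children* of $P$, and functions
$$h_Q=b_QR_P+c_QL_P+Z_P$$
with constant coefficients $b_Q,c_Q$. Let $\mathcal P_{k+1}$ be the family of all children. With small enough tolerances in Lemma 11, there is a compact set
$$E_{k+1}\subset E_k\cap\bigcap_P(\operatorname{reg}R_P\cap\operatorname{reg}L_P),\qquad|E_k\setminus E_{k+1}|<2^{-k-2}\varepsilon.$$

Choose smooth cutoffs $\xi_P$, equal to $1$ near $P$, with disjoint supports in $\operatorname{int}B$. Let $i,j$ be the active indices. For $\alpha,\delta\in(0,1]$, define
$$f^{k+1}=f^k+\alpha\sum_P\xi_P\big[R_P(e_i-\gamma_{P,i}e_8)+L_P(e_j-\gamma_{P,j}e_8)+\delta Z_Pe_8\big].\tag{9}$$
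Condition (a) holds at stage $k+1$ by construction. The formerly passive components are unchanged, which gives (c). On $P$, the formerly active components have gained $\alpha R_P$ and $\alpha L_P$, which gives (d).

Let $Q$ be a child of $P$. By (c) at stage $k$, there is
$$\beta_Q\in b_Qe_i+c_Qe_j+\operatorname{span}\{e_1,e_2,e_3\}$$
such that $\langle\beta_Q,f^k\rangle$ is constant on $P$. Put $\gamma_Q=\gamma_P+\delta\beta_Q$. Pairing with (9) gives
$$g_Q=g_P+\delta v_Q+\alpha r_Q,\qquad v_Q=\langle\beta_Q,f^k\rangle+\alpha\xi_Ph_Q.\tag{10}$$
Here $r_Q$ collects the terms from cells $P'\ne P$. It is independent of $\alpha$, bounded in $C^2$ uniformly in $\delta$, and supported in a fixed compact set disjoint from $P$.

*Step 3: the choice of $\alpha$ and $\delta$.* Put $t_k=2^{-k-3}$. By (b), we can fix $\alpha$ so small that, for every $\delta\in(0,1]$ and every child $Q$ of every $P$,
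$$\|f^{k+1}-f^k\|_{C^{k+2}}\le2^{-k},\qquad\alpha\nabla^2r_Q\ge-t_k\nabla^2g_P,\qquad\alpha\,\partial_ur_Q\ge-t_k\,\partial_ug_P\ \text{ on }E_k.$$

On $P$, the function $v_Q$ differs from $\alpha h_Q$ by a constant. Its Hessian is therefore zero on $Q$ and positive definite on $P\setminus Q$, a set containing $\partial P$. Hence $\nabla^2v_Q\ge0$ on some open set $V\supset P$. We have $\nabla^2g_P>0$ on the compact set $B\setminus V$, and $\partial_ug_P>0$ on the compact set $E_k\setminus P$. Since $v_Q$ does not depend on $\delta$, we can take $\delta$ so small that, for all $Q$,
$$\delta\|\beta_Q\|\le2^{-k},\qquad\delta\nabla^2v_Q\ge-t_k\nabla^2g_P\ \text{ on }B,\qquad\delta\,\partial_uv_Q\ge-t_k\,\partial_ug_P\ \text{ on }E_k\setminus P.$$
It follows from (10) that
$$\nabla^2g_Q\ge(1-2t_k)\nabla^2g_P\quad\text{on }\mathbb R^2,\tag{11}$$
and that $\partial_ug_Q>0$ on $E_k\setminus P$. On $P$, the function $g_Q$ equals $\alpha\delta h_Q$ plus a constant. Together with Lemma 11(i), these facts give (b) at stage $k+1$.

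*Step 4: passage to the limit.* The maps $f^k$ converge with all derivatives to a $C^\infty$ map $f:\mathbb R^2\to\mathbb R^8$ with bounded second derivatives. The compact set $K=\bigcap_kE_k$ has measure greater than $1-\varepsilon$.

For $y\in K$, let $P_k(y)\in\mathcal P_k$ be the cell containing $y$. These cells decrease to $\{y\}$. The locally constant maps $y\mapsto\gamma_{P_k(y)}$ converge uniformly on $K$ to a continuous map $y\mapsto\gamma_y$. Put $g_y=\langle\gamma_y,f\rangle$. Passing to the limit in (b) gives (5). By (11) and $\prod_k(1-2t_k)\ge1/2$, we have $\nabla^2g_y\ge\frac12\nabla^2g_{P_k(y)}$ for every $k$. Consequently,
$$\nabla^2g_y>0\quad\text{on }\mathbb R^2\setminus\{y\}.\tag{12}$$

*Step 5: the cone.* Fix $y_0\in K$ and put $\gamma^0=\gamma_{y_0}+te_2+e_3$. The function $\langle\gamma^0,f\rangle=g_{y_0}+ts+\|z\|^2$ has Hessian at least $2I$. Since $\partial_us=1$, for large $t$ it also satisfies $\partial_u\langle\gamma^0,f\rangle\ge1$ on $K$. Hence the hyperplane $\{\gamma_8=1\}$ contains a closed ball $\Delta$ of positive radius about $\gamma^0$ such that, for all $\gamma\in\Delta$, we have $\nabla^2\langle\gamma,f\rangle\ge I$ everywhere and $\partial_u\langle\gamma,f\rangle\ge0$ on $K$. Define
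$$\Gamma=\operatorname{conv}(\Delta\cup\{\gamma_y:y\in K\}),\qquad C=\{c:\langle\gamma,c\rangle\ge0\ \ \forall\gamma\in\Gamma\}.\tag{13}$$
The set $\Gamma$ is compact, lies in $\{\gamma_8=1\}$, and spans $\mathbb R^8$. So $C$ is closed, convex, and pointed, $e_8\in\operatorname{int}C$, and $C^+=\mathbb R_+\Gamma$.

By (12), each $\langle\gamma,f\rangle$ with $\gamma\in\Gamma$ has a positive definite Hessian except at one point at most. Thus $f$ is strictly $C$-convex. Each $y\in K$ is the unique minimizer of $\langle\gamma_y,f\rangle$, which proves (i). By (5) and (13), $\nabla f(x)u(x)\in C$ for every $x\in K$, and Proposition 3 gives (ii).

*Step 6: higher dimensions.* For $(z,v)\in\mathbb R^2\times\mathbb R^{n-2}$, put
$$\tilde f(z,v)=(f(z)+\|v\|^2e_8,\ v)\in\mathbb R^{n+6},$$
and define the cone as in (13) from $\tilde\Gamma=\Gamma\times[-2,0]^{n-2}$. As before, this is an ordering cone for which $\tilde f$ is strictly cone-convex. A point $(y,w)\in K\times(0,1)^{n-2}$ is the unique minimizer of $\langle(\gamma_y,-2w),\tilde f\rangle$, and $\nabla\tilde f(y,w)(u(y),0)$ belongs to the cone. It remains to replace $K$ by its product with a sufficiently large compact subset of $(0,1)^{n-2}$. □

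## 4. Optimality Conditions Almost Everywhere

**Theorem 12.** *Suppose that, for every $x\in S$, $F(x,x)=0$ and $F_x$ is Fréchet differentiable at $x$. Assume that $T(x)=\nabla F_x(x)$ is strictly $C$-monotone on $S$.*

*(i) Let $C_0\subset C$ be a semialgebraic cone. At almost every efficient solution $x$ for (VEP), no $u\ne0$ satisfies $T(x)u\in C_0$. In particular, $T(x)$ is injective at almost every efficient solution.*

*(ii) If $C$ is semialgebraic or $T$ is strongly $C$-monotone, then almost every efficient solution is a local sharp efficient solution and satisfies (3).*

*Proof.* The boundary of $S$ is null, so we work in $\Omega=\operatorname{int}S$. For $\gamma\in C^+$, the map $x\mapsto T(x)^*\gamma$ is monotone. Since $C^+$ spans $Y$, Proposition 4 shows that $T$ is differentiable almost everywhere in $\Omega$. Put
$$\mathcal W=\{x\in\Omega:T(x)X\cap\operatorname{int}C=\emptyset\},\qquad\mathcal N=\{x\in\mathcal W:T(x)u\in C\text{ for some }u\ne0\}.$$
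These sets are measurable, being preimages under $T$ of closed sets. Every efficient solution in $\Omega$ lies in $\mathcal W$, because $T(x)v\in\operatorname{int}C$ implies $F(x,x-tv)\in-\operatorname{int}C$ for small $t>0$. By Proposition 3, those that are not locally sharp lie in $\mathcal N$.

Let $x\in\Omega$, $u\ne0$, and $T(x)u\in C$. If $t>0$ and $x+tu\in\Omega$, then (4) gives $T(x+tu)u\in\operatorname{int}C$. Hence
$$x+tu\notin\mathcal W\qquad\forall t>0.\tag{14}$$

Now let $A\subset\mathcal W$ be compact, and let $u:A\to X\setminus\{0\}$ be continuous with $T(x)u(x)\in C$. Put $\Phi_t(x)=x+tu(x)$. By (14), the set $\Phi_t(A)$ misses $A$. It also lies within distance $t\max\|u\|$ of $A$, so
$$\lim_{t\downarrow0}|\Phi_t(A)|=0.\tag{15}$$
If $u$ is Lipschitz, then $|\Phi_t(A)|\ge(1-t\operatorname{Lip}u)^n|A|$ for small $t$, and therefore $|A|=0$.

(i) Apply Proposition 5 to the map assigning to a matrix $\Lambda$ the set of unit vectors $u$ with $\Lambda u\in C_0$, and compose the selection with $T$. By Proposition 4, almost all points of $\mathcal W$ at which this composition is defined are covered by countably many compact subsets of $\mathcal W$ on which it is Lipschitz. Each of these is null by the preceding paragraph. Taking $C_0=\{0\}$ gives injectivity.

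(ii) The semialgebraic case follows from (i) and Proposition 3. Suppose that $T$ is strongly $C$-monotone and differentiable at $x\in\mathcal N$. Take a unit vector $u$ with $T(x)u\in C$. Strong monotonicity gives $T'(x)[u]u\in e+C\subset\operatorname{int}C$. Thus $T'(x)[v]u\in\operatorname{int}C$ for all $v$ in some closed ball $V$ of positive radius about $u$. It follows that $T(x+tv)u\in\operatorname{int}C$ for all $v\in V$ and all small $t>0$. So $x+tV$ misses $\mathcal W$, and $x$ is not a density point of $\mathcal W$. Lebesgue's density theorem gives $|\mathcal N|=0$. □

## 5. Applications

We now specialize Section 4 to (VOP) and (VVI). The first result limits the possible improvements of Theorem 7.

**Theorem 13.** *Let $f:\mathbb R^n\to\mathbb R^m$ be differentiable and strictly $C$-convex. Almost every efficient solution for (VOP) is sharp in each of the following cases:*

*(a) $C$ is semialgebraic;*

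*(b) $f$ is strongly $C$-convex;*

*(c) $m\le n+1$;*

*(d) $n=1$, or $n=2$ and $f$ is real analytic.*

*Proof.* By [1, Theorem 13(ii)], local sharpness suffices. Cases (a) and (b) follow from Theorem 12(ii).

For the other cases, keep the notation of that proof, with $T=\nabla f$. For $y\in\mathcal W$, separating $\nabla f(y)X$ from $\operatorname{int}C$ gives $\gamma_y\in C^+\setminus\{0\}$ such that $g_y=\langle\gamma_y,f\rangle$ satisfies $\nabla g_y(y)=0$. Thus $y$ is the unique minimizer of $g_y$, and $\mathcal W$ is exactly the set of efficient solutions in $\Omega$.

(c) By Theorem 12(i), we need only consider the set $\mathcal N_1$ of points of $\mathcal N$ where $\nabla f$ is injective. If this set is nonempty, the existence of $\gamma_y$ forces $m=n+1$.

Take a closed ball $B\subset\Omega$ and a closed ball $B'\subset Y$ whose interior contains $f(B)$. Then $(f(B)+C)\cap B'$ is a convex body. For $y\in\mathcal N_1\cap B$, the face on which $\gamma_y$ is minimized is
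$$\big(f(y)+(C\cap\gamma_y^\perp)\big)\cap B'.$$
The pointed cone $C\cap\gamma_y^\perp$ contains a nonzero vector $\nabla f(y)u$. So this face has positive dimension, and $f(y)$ lies on its relative boundary. By Proposition 6, $f(\mathcal N_1\cap B)$ has $n$-dimensional Hausdorff measure zero. Since $f$ is bi-Lipschitz near each point of $\mathcal N_1$, we get $|\mathcal N_1|=0$.

(d) For $n=1$, (14) shows that $\mathcal N$ has at most two points. Let $n=2$, and suppose $|\mathcal N|>0$. By measurable selection, Lusin's theorem, and a rotation, there are a compact set $A\subset\mathcal N$ of positive measure and a continuous field $u=(a,1)$ on $A$ with $\nabla f(x)u(x)\in C$. Hence
$$\langle\nabla g_y(x),u(x)\rangle\ge0\qquad\forall x,y\in A.\tag{16}$$

Let $y$ be a density point of $A$. Let $H$ be the first nonzero homogeneous term in the Taylor series of $g_y-g_y(y)$ at $y$. Since $H\ge0$, its degree $k$ is even. For each $v\in\mathbb R^2$ there are $x_l\in A$ and $t_l\downarrow0$ with $(x_l-y)/t_l\to v$. Dividing (16) at $x_l$ by $t_l^{k-1}$ gives $\langle\nabla H(v),u(y)\rangle\ge0$ in the limit. This polynomial is odd in $v$, so it vanishes identically. Therefore
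$$H(v)=c\,(v_1-a(y)v_2)^k\qquad\text{for some }c>0.$$
For $x=y+(d,0)\in A$ and $d\to0$, inequality (16) now reads
$$0\le O(d^k)+(a(x)-a(y))\big(ckd^{k-1}+O(d^k)\big).$$
Since $a$ is bounded, there is an integer $j\ge1$ such that
$$\frac{a(y+(d,0))-a(y)}{d}\ge-j\qquad\text{whenever }d\ne0\text{ and }y+(d,0)\in A.\tag{17}$$

For fixed $j$, the points $y\in A$ violating (17) form a $\sigma$-compact set. Thus (17) holds with a single $j$ on a compact set $A'\subset A$ of positive measure. The map $\Phi_t$ raises each horizontal section of $A'$ by $t$ and multiplies distances within it by at least $1-tj$. By Fubini's theorem, $|\Phi_t(A')|\ge(1-tj)|A'|$, contrary to (15). □

For variational inequalities, no further restriction on the cone is needed.

**Theorem 14.** *Let $T$ be strictly $C$-monotone on $S$. Then almost every efficient solution for (VVI) is sharp.*

*Proof.* Let $x\in\operatorname{int}S$ be efficient but not locally sharp. Proposition 3 gives $u\ne0$ with $T(x)u\in C$. Testing (1) at $x-tu$ for small $t>0$ forces $T(x)u=0$. By Theorem 12(i), such points form a null set. Local sharpness implies sharpness by [1, Theorem 14(ii)]. □

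Theorems 7 and 13(c) together give the following bounds.

**Corollary 15.** *For $n\ge2$, let $m(n)$ be the least $m$ for which some problem (VOP), with a strictly $C$-convex $C^\infty$ objective $\mathbb R^n\to\mathbb R^m$, has a set of nonsharp efficient solutions of positive measure. Then*
$$n+2\le m(n)\le n+6.$$

*Remark 16.* (i) By (14), the set $K$ of Theorem 7 lies in the boundary of the efficient set, so that boundary has positive volume.

(ii) Theorem 7 cannot be improved to give nonsharp efficient solutions at almost every point of the cube. Indeed, for (VOP) the set $\mathcal N$ is closed in $\operatorname{int}S$ and, by (14), has empty interior.

(iii) We have not determined the exact value of $m(n)$, nor whether a real analytic example exists for $n\ge3$.
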